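# The Minimax Efficiency of Selective Inference after a Distributed Union

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $K$ machines each select predictors, and that a central machine, holding a fraction $\rho_0\ge 0$ of the data, fits the union of their selections. We determine how short confidence intervals can be if they must be valid given this union. We work in the Gaussian linear model with known variance, equal local sample sizes and a common Gram matrix, and let $K\to\infty$. If the union has at most $\delta K$ predictors, the best efficiency that can be guaranteed with probability tending to one is $\rho_0+(1-\rho_0)\psi(\delta)$. Here $\psi(\delta)$ is the part of the variance of a standard normal variable that remains when its most extreme fraction $\delta$ is set to zero. Efficiency is full when the model size is $o(K)$, and falls to that of sample splitting at one predictor per machine. The bound is attained, for arbitrary local selection rules, by intervals with finite-sample conditional coverage. The matching lower bound holds for the Lasso, even against methods that pool the raw data. In contrast, intervals that are valid given every local support cannot improve on splitting in the worst case, however slowly the number of predictors diverges.

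## 1 Introduction

Liu and Panigrahi (2023) introduced selective inference with distributed data. Local machines run the Lasso, a central machine merges the selected sets, and all the data are then used again for inference in the merged model. In their experiments, the resulting intervals are considerably shorter than those based on the central machine's data alone. This raises the question of how much of the local data can be recovered by any method.

Their method conditions on the support, signs and inactive subgradient of every local Lasso. The union depends on much less. A model with $d$ predictors is assembled by at most $d$ machines, and the others only repeat predictors that have already been found. One might therefore hope to lose only a fraction $d/K$ of the local data. The worst-case loss is larger, because the failure of a machine to add a predictor is itself informative.

We compute this loss exactly, as $K\to\infty$, in a Gaussian linear model with known variance and balanced designs. When $d/K\to\delta$, the fraction of the local data that can always be recovered is

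$$
\psi(\delta)=\mathbb E\big[G^2\,1\{|G|\le t_\delta\}\big]=1-\delta-2t_\delta\varphi(t_\delta),\qquad 0<\delta\le1. \tag{1}
$$

Here $G\sim\mathcal N(0,1)$ has density $\varphi$, and $\mathbb P(|G|>t_\delta)=\delta$. We set $\psi(0)=1$, and $\psi(\delta)=0$ for $\delta>1$.

| Predictors per machine, $\delta$ | 0.01 | 0.05 | 0.1 | 0.25 | 0.5 | $\ge1$ |
|---|---|---|---|---|---|---|
| Recoverable fraction, $\psi(\delta)$ | 0.92 | 0.72 | 0.56 | 0.28 | 0.07 | 0 |

Conditioning on all local supports makes the worst-case recoverable fraction zero, even when $d/K\to0$. No more accurate evaluation of that conditional likelihood can close the gap. The conditioning event has to change.

Section 2 states the problem and reviews related work. Section 3 describes the procedure, and Section 4 gives its guarantees and the lower bounds. Section 5 treats conditioning on local supports, and Section 6 concludes. All proofs are in the Appendix.

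## 2 Problem setup and background

### 2.1 Setup

Machine $k\in\{0,1,\dots,K\}$ observes, independently of the others,

$$
Y^{(k)}\sim\mathcal N(X^{(k)}\beta,I_{n_k}),\qquad (X^{(k)})^\top X^{(k)}=n_k\Sigma, \tag{2}
$$

with fixed designs and unknown $\beta\in\mathbb R^p$. The known noise variance has been scaled to one. Let $n=\sum_k n_k$ and $\rho_k=n_k/n$. The local machines have equal shares $\rho_k=\rho=(1-\rho_0)/K$. The central share $\rho_0\in[0,1)$ may be zero. Model (2) is assumed throughout. It is the exact Gaussian counterpart of the asymptotic setting of Liu and Panigrahi, in which the machines share one information matrix.

Local machine $k$ selects $\widehat E^{(k)}=M_k(Y^{(k)})\subseteq[p]$, where $M_k$ is any measurable rule. The selected model is

$$
\widehat E=\bigcup_{k\in[K]}\widehat E^{(k)}.
$$

We assume that $\Sigma_{E,E}$ is invertible for each possible value $E$ of $\widehat E$. In a *Lasso problem*, $\Sigma$ is positive definite with unit diagonal, and $M_k$ returns the support of the minimizer of

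$$
\tfrac12\|Y^{(k)}-X^{(k)}b\|_2^2+\lambda\sqrt{n_k}\,\|b\|_1,
$$

with one common $\lambda>0$.

For $j\in E$, the target and its full-data standard error are

$$
\beta^E_j=\big(\Sigma_{E,E}^{-1}\Sigma_{E,\cdot}\,\beta\big)_j,\qquad s_{E,j}=\sqrt{(\Sigma_{E,E}^{-1})_{j,j}/n}.
$$

We write $\Phi=1-\bar\Phi$ for the normal distribution function, $z_q=\Phi^{-1}(q)$, and $z=z_{1-\alpha/2}$.

### 2.2 Problem

Let $\mathcal G$ be information that determines $\widehat E$. An interval $C_j$ is *valid given $\mathcal G$* if, for every $\beta$,

$$
\mathbb P_\beta\big(\beta_j^{\widehat E}\in C_j\mid\mathcal G\big)\ge1-\alpha\quad\text{on }\{j\in\widehat E\}.
$$

Intervals may be randomized. Validity given more information implies validity given less. We measure length by the *efficiency*

$$
\operatorname{Eff}(C_j)=\big(2z\,s_{\widehat E,j}/|C_j|\big)^2 .
$$

This is the fraction of the $n$ observations that a classical interval would need to reach the same length. The unadjusted full-data interval has efficiency $1$, and splitting has efficiency $\rho_0$. We ask two questions.

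1. What efficiency can be guaranteed, over all designs, parameters and local rules, by intervals valid given $\widehat E$?
2. How much of it survives conditioning on $\widehat E^{(1)},\dots,\widehat E^{(K)}$?

### 2.3 Some background

Fithian, Sun and Taylor (2014) describe the benefit of reusing selection data through the Fisher information left over after conditioning. With one machine and no holdout, the Lasso intervals of Lee et al. (2016) typically have infinite expected length (Kivaranovic and Leeb, 2021). With a holdout, Kivaranovic and Leeb (2020) prove that carved intervals are never longer than splitting intervals, and that this bound is tight. In our terms, their guarantee is efficiency $\rho_0$.

Liu and Panigrahi (2023) derive an approximate selective likelihood for distributed generalized linear models. Yuan, Teng and Zhou (2026) extend it to quantile regression. Both papers require $\rho_0>0$ and condition on all local subgradients. We know of no earlier guarantee above $\rho_0$ for the union that holds over all designs and local rules.

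### 2.4 Contributions and other related work

We make three contributions in model (2). First, we construct intervals with finite-sample conditional coverage whose efficiency is asymptotically at least $\rho_0+(1-\rho_0)\psi(\delta)$ for models of size at most $\delta K$. Second, we construct Lasso problems on which no valid interval can guarantee more. For small $\delta$, a loss of the same order occurs with vanishing pairwise correlations and a conventional penalty. Third, we show that conditioning on local supports reduces the worst-case efficiency to $\rho_0$ whenever the dimension is allowed to diverge.

Several ingredients have precedents.

- That an output determined by a few observations leaks little about the others is the idea behind sample compression (Cummings et al., 2016; Hanneke and Kontorovich, 2021).
- Machines that rarely speak resemble censoring sensors (Rago, Willett and Bar-Shalom, 1996). Barnes, Han and Özgür (2020) bound the Fisher information in short messages.
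- The function $\psi$ is familiar as the Gaussian efficiency of least trimmed squares (Rousseeuw and Leroy, 1987).
- Selection rules are rerun as black boxes by Liu, Markovic-Voronov and Taylor (2022) and He and Liu (2026). Placing the observation at a random position among candidates goes back to Besag and Clifford (1989) and Neal (1994).
- Our bound on expected length uses the argument of Pratt (1961).

## 3 Selective inference given the running union

Fix an order of the machines in advance, and define

$$
U_0=\emptyset,\qquad U_k=U_{k-1}\cup\widehat E^{(k)},\qquad H=(U_1,\dots,U_K).
$$

Machine $k$ *contributes* if $U_k\ne U_{k-1}$, and is *quiet* otherwise. Let $\mathcal Q$ be the set of quiet machines and $N=K-|\mathcal Q|$. Then $N\le|\widehat E|$.

We condition on the path $H$. The machines remain independent given $H$. About a quiet machine, the path says only that $\widehat E^{(k)}\subseteq U_{k-1}$.

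### 3.1 Messages to the central machine

Fix an integer $m\ge4$ and put $\Delta=m^{-1/2}$. The central machine sends $E$ and $U_{k-1}$ to each quiet machine $k$. The following steps are carried out for each $j\in E$, which we suppress in the notation.

Let $v_k$ be the normalized residual of column $j$ of $X^{(k)}$ on the other columns in $E$. By (2),

$$
T_k=v_k^\top Y^{(k)}\sim\mathcal N(\sqrt{\rho_k}\,\theta,1),\qquad \theta=\beta_j^E/s_{E,j},
$$

for fixed $E$. Moreover, $T_k$ is independent of $Y_k^\perp=Y^{(k)}-T_kv_k$.

The machine draws $J_k$ uniformly from $[m]$. It reruns its rule on a grid that has the observation in position $J_k$:

$$
t_{k,i}=T_k+(i-J_k)\Delta,\qquad b_{k,i}=1\big\{M_k(Y_k^\perp+t_{k,i}v_k)\subseteq U_{k-1}\big\},\qquad i\in[m]. \tag{3}
$$

It returns $T_k$, $J_k$ and the $m$ bits.

### 3.2 Merging the messages

The central machine computes

$$
S=\sqrt{\rho_0}\,T_0+\sqrt\rho\sum_{k\in\mathcal Q}T_k,
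$$

omitting the first term if $\rho_0=0$. Let $S'$ be the same sum formed from independent variables $T_k'$ with laws

$$
T_0'\sim\mathcal N(\sqrt{\rho_0}\,\theta,1),\qquad Q_\theta(T_k'=t_{k,i})\propto b_{k,i}\,\varphi(t_{k,i}-\sqrt\rho\,\theta). \tag{4}
$$

The grids share one spacing, so the law of the discrete part of $S'$ is found by multiplying polynomials. The reported set is

$$
C_j=s_{E,j}\cdot\big\{\theta:\ Q_\theta(S'\le S)>\alpha/2,\ \ Q_\theta(S'\ge S)>\alpha/2\big\}. \tag{5}
$$

> **Algorithm 1.**
>
> **Step 1.** Each local machine sends $\widehat E^{(k)}$.
>
> **Step 2.** The central machine forms the running union and sends $E$ and $U_{k-1}$ to each quiet machine $k$.
>
> **Step 3.** For each $j\in E$, each quiet machine returns $T_k$, $J_k$ and the bits in (3).
>
> **Step 4.** The central machine reports (5).

## 4 Theory

### 4.1 Coverage and efficiency

**Theorem 1.** *In model (2), for every $K$, $m$ and collection of local rules, the set $C_j$ is an interval that is valid given $H$, and hence given $\widehat E$.*

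The proof is in Appendix A.1. The next result bounds all the lengths at once, in terms of the observed number of contributors.

**Theorem 2.** *In model (2), let $m=m_K\to\infty$ with $m_K\le K^{1/8}$ for large $K$. For each $\varepsilon>0$ there is a $K_0$, depending only on $\varepsilon$, $\alpha$ and $(m_K)$, with the following property. For $K\ge K_0$ and all $p,\Sigma,\beta,\rho_0$ and local rules, with probability at least $1-\varepsilon$, either $|\widehat E|>\exp(K^{1/5})$ or*

$$
\min_{j\in\widehat E}\operatorname{Eff}(C_j)\ \ge\ \rho_0+(1-\rho_0)\,\psi(N/K)-\varepsilon .
$$

The proof is in Appendix A.3. Since $\psi$ is nonincreasing, $N$ may be replaced by $|\widehat E|$. In particular, if $|\widehat E|=o_p(K)$, the intervals are asymptotically no longer than unadjusted intervals, even without a holdout.

To see where $\psi$ comes from, suppose a machine contributes with probability $q$ given the past. The worst case is that it contributes exactly when $T_k$ falls in the most extreme fraction $q$ of its distribution. The expected information it leaves is then $\psi(q)$. This bound does not depend on the direction $v_k$. That matters because $v_k$ is determined by the final model, and hence partly by later machines.

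### 4.2 Lower bounds

We now consider sequences of problems indexed by $K$, with $\rho_0$ a fixed rational number. Each problem has a distinguished predictor $*$ that is selected with probability tending to one. Put $\kappa_\alpha=(1-\alpha)z_{1-\alpha}+\varphi(z_{1-\alpha})$.

We say that the sequence has *efficiency at most $V$ given $\mathcal G$* if all intervals $C_*$ valid given $\mathcal G$ satisfy

$$
\limsup_{K\to\infty}\ \mathbb P\big(*\in\widehat E,\ \operatorname{Eff}(C_*)\ge v\big)<1\quad\text{for every }v>V, \tag{6}
$$

$$
\liminf_{K\to\infty}\ \mathbb E\big[\,|C_*|/s_{\widehat E,*}\,;\ *\in\widehat E\,\big]\ \ge\ 2\kappa_\alpha/\sqrt V. \tag{7}
$$

The right side of (7) is infinite if $V=0$. The intervals may use all the raw data.

**Theorem 3.** *For each $\delta\in(0,1)$ there is a sequence of Lasso problems, with $p\le3K^4$ and at most three nonzero coefficients, such that $|\widehat E|/K\to\delta$ in probability and the efficiency given $\widehat E$ is at most*

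$$
\rho_0+(1-\rho_0)\psi(\delta).
$$

The proof is in Appendix B.3. It makes the Lasso act as a quantizer of the local score. Machines with central scores keep selecting the same few predictors. Each machine with an extreme score adds one new predictor, whose label reveals that score.

**Corollary 4.** *Fix $\delta>0$. Consider all sequences of problems of the form (2) with $K\to\infty$ and $|\widehat E|/K\le\delta+o_p(1)$. The supremum of the values $v$ for which some procedure, valid given $\widehat E$, satisfies $\mathbb P(\min_{j\in\widehat E}\operatorname{Eff}(C_j)\ge v)\to1$ along every such sequence is*

$$
\rho_0+(1-\rho_0)\psi(\delta).
$$

*The supremum is the same if only Lasso problems are considered.*

This follows from Theorems 1–3. For $\delta\ge1$, apply Theorem 3 with ratios increasing to one. At the two ends of the curve, (1) gives

$$
1-\psi(\delta)\sim2\delta\log(1/\delta)\quad(\delta\downarrow0),\qquad \psi(\delta)\sim\frac\pi6(1-\delta)^3\quad(\delta\uparrow1).
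$$

The design behind Theorem 3 is nearly collinear and its penalty is large. Neither feature is needed for a loss of order $\delta\log(1/\delta)$.

**Theorem 5.** *For each $\delta>0$ there is a sequence of Lasso problems with one nonzero coefficient, $\log p\sim(\log K)^3$, and*

$$
\lambda\sim\sqrt{2\log p},\qquad \lambda_{\min}(\Sigma)\ge\tfrac12,\qquad \max_{i\ne j}|\Sigma_{ij}|\to0,
$$

*such that $|\widehat E|/K\to\delta$ in probability and the efficiency given $\widehat E$ is at most*

$$
1-(1-\rho_0)\,\frac\delta4\log\Big(1+\frac1\delta\Big).
$$

The proof, in Appendix B.4, uses predictors that share one weak factor. The largest eigenvalue of $\Sigma$ is unbounded in this example. As $\delta\downarrow0$, the loss is at least $1/8-o(1)$ times the worst possible.

## 5 Conditioning on local supports

**Theorem 6.** *For every sequence $p_K\to\infty$ there is a sequence of Lasso problems with $p\le p_K$ whose efficiency given $(\widehat E^{(1)},\dots,\widehat E^{(K)})$ is at most $\rho_0$.*

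The proof is in Appendix B.5. The bound also applies to the finer conditioning on supports, signs and subgradients used by Liu and Panigrahi.

Take $p_K=o(K)$. On these same problems, Algorithm 1 has efficiency at least $1-o_p(1)$. The coarser conditioning thus shortens the attainable length by a factor of $1/\sqrt{\rho_0}$, and by an unbounded factor when there is no holdout.

The lower bounds do not rely on exact coverage. Their proofs need only conditional coverage of at least $1-\alpha-o_p(1)$ along each parameter sequence. In Theorems 3 and 6, coverage is needed only when the selected model contains the true support.

## 6 Conclusion

In the balanced Gaussian model with many machines, the worst-case cost of selecting by union is governed by the number of selected predictors per machine. Conditioning on the running union attains the optimal cost, while conditioning on every local support can forfeit all the local data.

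Our coverage result holds for every $K$, but the efficiency results are asymptotic in $K$. They do not conflict with the gains that Liu and Panigrahi observe on particular designs with a few machines. The sharp constant concerns length bounds that hold with high probability. For expected length we prove only (7), where $\kappa_\alpha/z\approx0.81$ at $\alpha=0.1$. We have not treated generalized linear models or aggregation by voting.

## Appendix A. Proofs for Section 4.1

### A.1 Proof of Theorem 1

Fix a path $(U_1,\dots,U_K)$ of positive probability and $j\in E=U_K$. The event that $H$ equals this path is

$$
\bigcap_{k\in[K]}\{Y^{(k)}\in A_k\},\qquad A_k=\{y:U_{k-1}\cup M_k(y)=U_k\}.
$$

Given this event, the machines are independent and the vectors $v_k$ are fixed.

For quiet $k$, let $B_k=T_k-J_k\Delta$. The grid $t_{k,i}=B_k+i\Delta$ and the bits are functions of $(B_k,Y_k^\perp)$. Given $Y_k^\perp$ and $Y^{(k)}\in A_k$, the density of $(B_k,J_k)$ at $(x,i)$ is proportional to

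$$
\varphi(x+i\Delta-\sqrt\rho\,\theta)\,1\{Y_k^\perp+(x+i\Delta)v_k\in A_k\}.
$$

Hence, given $H$ and $(B_k,Y_k^\perp)_{k\in\mathcal Q}$, the variables $T_0$ and $(T_k)_{k\in\mathcal Q}$ have exactly the law (4) at the true $\theta$.

Each of the two tail probabilities in (5) is therefore at most $\alpha/2$ with conditional probability at most $\alpha/2$. This proves coverage. The family (4) is exponential with natural parameter $\theta$ and sufficient statistic $S'$. The two tail probabilities are thus monotone in $\theta$, and $C_j$ is an interval. ∎

### A.2 A trimming inequality

For $q\in[0,1]$,

$$
\psi(q)=\sup_{x\ge0}\big\{\mathbb E\min(G^2,x^2)-x^2q\big\}. \tag{8}
$$

Indeed, for $q>0$ we have $\min(G^2,x^2)\le G^21\{|G|\le t_q\}+x^21\{|G|>t_q\}$, with equality at $x=t_q$. For $q=0$, let $x\to\infty$. It follows that $\psi$ is convex and nonincreasing, and that $\psi(q)\le1-q$ on $[0,1]$. By (1), it is also uniformly continuous.

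**Lemma 7.** *Let $T$ be normal with variance one, let $J$ be uniform on $[m]$, and let $T,J,Y^\perp$ be independent. Put $B=T-J\Delta$, where $\Delta=m^{-1/2}$ and $m\ge4$. For every measurable $c=c(B,Y^\perp)$ and every event $A$ of probability $1-q$,*

$$
\mathbb E\big[(T-c)^21_A\big]\ge\psi(q)-\epsilon_m,\qquad \epsilon_m=\frac{4\log m}{\sqrt m}.
$$

*Proof.* By translation, assume $\mathbb ET=0$. We first show that

$$
\mathbb P(|T-c|\le r)\le\mathbb P(|G|\le r)+\eta,\qquad r\ge0,\quad\eta=2/\sqrt m. \tag{9}
$$

Conditioning on $Y^\perp$, we may assume $c=c(B)$. The left side is then

$$
\frac1m\int\sum_{i=1}^m\varphi(x+i\Delta)\,1\{|x+i\Delta-c(x)|\le r\}\,dx .
$$

Consider the grid points in an interval of length $2r$. Set aside one at which $\varphi$ is largest. For every other point $t$, unimodality bounds $\Delta\varphi(t)$ by the integral of $\varphi$ over the adjacent grid cell in the direction of that point. These cells are disjoint and lie in the interval. The inner sum is therefore at most $\mathbb P(|G|\le r)/\Delta+\varphi(0)$.

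It follows that $x\in[-m\Delta,0]$ contributes at most $\mathbb P(|G|\le r)+\Delta\varphi(0)$. The remaining $x$ contribute at most

$$
\mathbb P(B\notin[-m\Delta,0])\le\frac1m\Big(\frac12+2\sum_{i\ge1}\bar\Phi(i\Delta)\Big)\le\frac1{2m}+\frac{2\varphi(0)}{m\Delta}.
$$

Adding the two bounds proves (9).

Since $\mathbb P(|G|>r)\le\exp(-r^2/2)$, integration of tails gives, for every $x\ge0$,

$$
\mathbb E\min(G^2,x^2)-\mathbb E\min\{(T-c)^2,x^2\}\le\int_0^\infty\min\{\eta,\exp(-u/2)\}\,du=2\eta\Big(1+\log\frac1\eta\Big)\le\epsilon_m .
$$

Finally, $(T-c)^21_A\ge\min\{(T-c)^2,x^2\}-x^21_{A^c}$. Take expectations and apply (8). ∎

### A.3 Proof of Theorem 2

All $o(1)$ terms in this proof are uniform over the problem and over $j$.

**Step 1: the path.** Let $I_k$ indicate that machine $k$ contributes, and put $q_k=\mathbb P(I_k=1\mid U_1,\dots,U_{k-1})$. Define

$$
g(q)=\frac{(\psi(q)-\epsilon_m)_+}{1-q}\in[0,1],\qquad g(1)=0.
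$$

Both $\sum_k(I_k-q_k)$ and $\sum_k(I_k-q_k)g(q_k)$ are martingale sums with variance at most $K/4$. By Chebyshev's inequality, both are at most $K^{3/4}$ in absolute value, with probability at least $1-K^{-1/2}$. On that event, Jensen's inequality gives

$$
\frac1K\sum_{k\in\mathcal Q}g(q_k)\ \ge\ \frac1K\sum_{k=1}^K\psi(q_k)-\epsilon_m-K^{-1/4}\ \ge\ \psi\Big(\frac NK+K^{-1/4}\Big)-\epsilon_m-K^{-1/4}. \tag{10}
$$

**Step 2: the leftover information.** Condition on $H$, fix $j\in E$, and let $\theta^*$ be the true value of $\theta$. Under $Q_\theta$, let $V_k(\theta)$ be the variance of $T_k'$, and let $a(\theta)$ and $V(\theta)$ be the mean and variance of $S'$. Then

$$
a'(\theta)=V(\theta)=\rho_0+\rho\sum_{k\in\mathcal Q}V_k(\theta).
$$

For quiet $k$, the conditional law of $Y^{(k)}$ is its original law restricted to the fixed set $A_k$, which has probability $1-q_k$. Let $c$ be the mean of $T_k'$ under $Q_{\theta^*}$, with $c=0$ if all bits vanish. This is a function of $(B_k,Y_k^\perp)$. Applying Lemma 7 under the original law, with the now fixed direction $v_k$, gives

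$$
\mathbb E[V_k(\theta^*)\mid H]=\frac{\mathbb E[(T_k-c)^21_{A_k}]}{1-q_k}\ge g(q_k).
$$

Each grid has diameter at most $\sqrt m$. Given $H$, the $V_k(\theta^*)$ are therefore independent variables in $[0,m/4]$. Hoeffding's inequality yields

$$
\mathbb P\Big(\sum_{k\in\mathcal Q}V_k(\theta^*)<\sum_{k\in\mathcal Q}g(q_k)-K^{3/4}\ \Big|\ H\Big)\le\exp(-32\sqrt K/m^2).
$$

Under $Q_{\theta^*}$, the sum $S'$ is sub-Gaussian with variance proxy $\rho_0+K\rho m/4\le m/4$. By Appendix A.1,

$$
\mathbb P\big(|S-a(\theta^*)|>K^{1/4}\mid H\big)\le2\exp(-2\sqrt K/m).
$$

Since $m\le K^{1/8}$, these bounds remain $o(1)$ after summation over $\exp(K^{1/5})$ values of $j$. Combine them with (10). Outside an event of probability $o(1)$, if $|\widehat E|\le\exp(K^{1/5})$, then every $j\in\widehat E$ satisfies

$$
V^*:=V(\theta^*)\ge\rho_0+(1-\rho_0)\psi(N/K)-\varepsilon/2,\qquad |S-a(\theta^*)|\le K^{1/4}. \tag{11}
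$$

**Step 3: the length.** We may assume $V^*\ge\varepsilon/2$, since otherwise the claimed bound is negative. The derivative of $V_k$ is $\sqrt\rho$ times the third central moment of $T_k'$. Hence $|V'|\le\sqrt{m/K}\,V$, and

$$
V(\theta)=(1+o(1))V^*\quad\text{uniformly for }|\theta-\theta^*|\le K^{1/3}.
$$

By (11), there is a $\widehat\theta$ with $a(\widehat\theta)=S$ and $|\widehat\theta-\theta^*|\le4K^{1/4}/\varepsilon$.

The Berry–Esseen theorem bounds the Kolmogorov distance of a standardized independent sum from $\mathcal N(0,1)$ by an absolute constant times the sum of absolute third central moments, divided by $V^{3/2}$. The Gaussian summand may be split into arbitrarily small pieces. In the above range of $\theta$, the distance for $S'$ is therefore $O(\sqrt{m/(K\varepsilon)})=o(1)$.

Fix $x>z$ and let $\theta_\pm=\widehat\theta\pm x/\sqrt{V^*}$. Then

$$
Q_{\theta_+}(S'\le S)=\Phi(-x)+o(1),\qquad Q_{\theta_-}(S'\ge S)=\Phi(-x)+o(1).
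$$

Both are eventually below $\alpha/2$. By monotonicity, $C_j\subseteq s_{E,j}[\theta_-,\theta_+]$, so $\operatorname{Eff}(C_j)\ge(z/x)^2V^*$. Choose $x$ with $(z/x)^2\ge1-\varepsilon/2$ and use (11). ∎

## Appendix B. Proofs for Sections 4.2 and 5

Each example is specified by linearly independent unit vectors $x_j$, a penalty $\lambda$, and a vector $\mu$ in their span. Let $\mathsf X$ have columns $x_j$. Take the sample sizes large enough, and let $X^{(k)}$ be $\sqrt{n_k}\,\mathsf X$ padded with zero rows. Define $\beta$ by $\sqrt{n_1}\,\mathsf X\beta=\mu$.

Let $\xi^{(k)}$ be the standard normal noise in the unpadded rows of machine $k$. A local machine observes $y=\mu+\xi^{(k)}$ and minimizes $\frac12\|y-\mathsf Xw\|_2^2+\lambda\|w\|_1$. The minimizer is unique. It is characterized by the KKT conditions: the residual has inner product $\lambda\operatorname{sign}(w_j)$ with each active column, and at most $\lambda$ in absolute value with every column.

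### B.1 From a revealed score to a lower bound

Let $u=\mathsf X\beta_u$ be a unit vector, and let $\mathbb P_h$ be the law at the parameter $\beta+hn^{-1/2}\beta_u$. Then

$$
\frac{d\mathbb P_h}{d\mathbb P_0}=\exp(hS_u-h^2/2),\qquad S_u=\sum_{k=0}^K\sqrt{\rho_k}\,\langle u,\xi^{(k)}\rangle,
$$

where the noise is computed at $h=0$. Under $\mathbb P_0$, the score $S_u$ is standard normal.

For $E\ni *$, let $c_E$ be the inner product of $u$ with the normalized residual of $x_*$ on the other columns in $E$. Passing from $\mathbb P_0$ to $\mathbb P_h$ shifts the target $\beta_*^E$ by $h\,c_E\,s_{E,*}$.

**Lemma 8.** *Suppose the following hold as $K\to\infty$.*

*(i) There are $\mathcal G$-measurable events $F\subseteq\{*\in\widehat E\}$ with $\mathbb P_0(F)\to1$, and $c_{\widehat E}\to1$ in $\mathbb P_0$-probability.*

*(ii) There are $\mathcal G$-measurable statistics $W$ such that, under $\mathbb P_0$, the pair $(S_u,W)$ converges in law to a bivariate normal with standard marginals and correlation $r$.*

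*(iii) For each fixed $h$, the coverage of $C_*$ under $\mathbb P_h$, given $\mathcal G$, is at least $1-\alpha-o_p(1)$ on $F$.*

*Then (6) and (7) hold under $\mathbb P_0$ with $V=1-r^2$.*

*Proof.* Shrinking $F$, we may assume $c_{\widehat E}\ge1-o(1)$ uniformly on $F$. Put $R=S_u-rW$. In the limit, $R\sim\mathcal N(0,V)$ is independent of $W$. For $M>0$, define

$$
f_h(x)=\exp(hx-h^2V/2),\qquad\chi=1\{|W|\le M\},\qquad\pi_M=\mathbb P(|G|\le M).
$$

Let $D_h$ be the event that $F$ occurs and $C_*$ contains the target corresponding to $\mathbb P_h$.

The weight $\chi\exp(-hrW+h^2r^2/2)$ is bounded and $\mathcal G$-measurable. Its product with $d\mathbb P_h/d\mathbb P_0$ is $\chi f_h(R)$. This product is at most a constant times $\exp(hS_u)$, so it is uniformly integrable. Integrating (iii) against the weight gives

$$
\liminf_K\ \mathbb E_0[\chi f_h(R)1_{D_h}]\ge(1-\alpha)\pi_M. \tag{12}
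$$

To prove (6), suppose that $|C_*|\le\ell s_{\widehat E,*}$ with probability tending to one along a subsequence. Fix $\ell'>\ell$ and put $h_i=i\ell'$ for $i\in[I]$. With probability tending to one, at most one of the events $D_{h_i}$ occurs. Summing (12) and cancelling $\pi_M$ gives

$$
I(1-\alpha)\le\mathbb E\max_i f_{h_i}(\sqrt VG)=\int\max_i\varphi(x-h_i\sqrt V)\,dx=1+(I-1)\big\{2\Phi(\ell'\sqrt V/2)-1\big\}.
$$

Let $I\to\infty$ and then $\ell'\downarrow\ell$. We obtain $(2z/\ell)^2\le V$, which proves (6).

To prove (7), use the inequality $\tau1_{D_h}\ge f_h(R)1_{D_h}-(f_h(R)-\tau)_+$ for $\tau>0$. If $h\ne0$ and $V>0$, choose $\tau$ so that $f=f_h(\sqrt VG)$ satisfies $\mathbb E[f;f>\tau]=1-\alpha$. Then (12), followed by $M\to\infty$, gives

$$
\liminf_K\mathbb P_0(D_h)\ge\mathbb P(f>\tau)=\Phi(z_{1-\alpha}-|h|\sqrt V).
$$

If $V=0$, the choice $\tau=1$ gives the same final bound. On $F$ we have $|C_*|/s_{\widehat E,*}=c_{\widehat E}\int1_{D_h}\,dh$. Fatou's lemma and the identity $\int_0^\infty\Phi(z_{1-\alpha}-x)\,dx=\kappa_\alpha$ now give (7). ∎

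### B.2 The Lasso as a quantizer

**Lemma 9.** *Let $\mathcal A\subset\mathbb R$ be finite, with distinct marked points $a_1,a_2$. Let $\pi(x)$ be the point of $\mathcal A$ nearest to $x$. For each $K$ there is a Lasso problem with predictors indexed by $\{*\}\cup\mathcal A$, and a unit vector $u$, with the following properties.*

*(i) Both $\mu$ and $u$ lie in the span of $x_*,x_{a_1},x_{a_2}$.*

*(ii) If $E\supseteq\{*,a_1,a_2\}$, then $c_E=K/\sqrt{1+K^2}$.*

*(iii) With $Z_k=\langle u,\xi^{(k)}\rangle$, each local machine selects exactly $\{*,\pi(Z_k)\}$ with probability at least $1-2\bar\Phi(K)-K^{-2}$.*

*Proof.* Take orthonormal vectors $e_0,e_1,e_2$ and $f_a$ for $a\in\mathcal A\setminus\{a_1,a_2\}$. Put $f_{a_1}=f_{a_2}=0$. For small $\epsilon>0$, define

$$
x_*=e_2,\qquad\tilde x_a=e_0+\epsilon a(e_1-Ke_2)+\epsilon^2f_a,\qquad x_a=\tilde x_a/\|\tilde x_a\|,
$$

$$
\lambda=\frac1{\epsilon(1+K^2)},\qquad r^\circ=\lambda(e_0+Ke_1+e_2),\qquad\mu=r^\circ+K(e_0+e_2),\qquad u=e_1 .
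$$

The vectors $x_*,x_{a_1},x_{a_2}$ span the same space as $e_0,e_1,e_2$, and every other column has its own direction $f_a$. This proves linear independence and (i).

For $E$ as in (ii), the columns other than $x_*$ span $e_0$, $e_1-Ke_2$ and some of the $f_a$. The normalized residual of $x_*$ is therefore $(Ke_1+e_2)/\sqrt{1+K^2}$. This proves (ii).

For (iii), keep $K$ and $\mathcal A$ fixed and let $\epsilon\to0$. Note that

$$
\langle x_*,r^\circ\rangle=\langle\tilde x_a,r^\circ\rangle=\lambda,\qquad\lambda(\|\tilde x_a\|-1)=\epsilon a^2/2+O(\epsilon^3).
$$

Fix a noise vector $\xi$ whose coordinates $\xi_0,\xi_2$ along $e_0,e_2$ exceed $-K$, and for which $Z=\langle e_1,\xi\rangle$ has a unique nearest point $a$. Choose $w_*,w$ so that

$$
r'=K(e_0+e_2)+\xi-w_*e_2-w\tilde x_a
$$

satisfies $\langle e_2,r'\rangle=0$ and $\langle\tilde x_a,r'\rangle=\lambda(\|\tilde x_a\|-1)$. The matrix of this $2\times2$ system tends to the identity. Hence $w_*\to K+\xi_2>0$ and $w\to K+\xi_0>0$. Also, $r'$ stays bounded and $\langle e_1,r'\rangle=Z+O(\epsilon)$.

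The residual $r^\circ+r'$ has inner product $\lambda$ with both $x_*$ and $x_a$. For $a'\ne a$,

$$
\begin{aligned}
\langle\tilde x_{a'},r^\circ+r'\rangle-\lambda\|\tilde x_{a'}\|
&=\langle\tilde x_{a'}-\tilde x_a,r'\rangle-\lambda\big(\|\tilde x_{a'}\|-\|\tilde x_a\|\big)\\
&=\frac\epsilon2\big\{(Z-a)^2-(Z-a')^2\big\}+O(\epsilon^2).
\end{aligned}
$$

This is negative for small $\epsilon$. The inner product itself is $\lambda+O(1)$, which is positive. The KKT conditions therefore hold with support $\{*,a\}$ for all small $\epsilon$.

The excluded noise vectors have probability at most $2\bar\Phi(K)$. By dominated convergence, some $\epsilon>0$ satisfies (iii). ∎

### B.3 Proof of Theorem 3

Let $t=t_\delta$ and $\omega=K^{-3}$. Apply Lemma 9 with marked points $\pm t$ and

$$
\mathcal A=\{\pm(t+i\omega):i=0,1,\dots,K^4\}.
$$

With probability tending to one, all of the following hold:

- every machine selects $\{*,\pi(Z_k)\}$;
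- both marked points are selected;
- $\max_k|Z_k|\le K$, and no $|Z_k|$ lies in $(t,t+\omega]$;
- no two of $Z_1,\dots,Z_K$ are within $\omega$ of each other.

The last assertion follows from a union bound, since $K^2\omega\to0$.

On this event, machines with $|Z_k|\le t$ select marked points. The other machines select distinct unmarked points, each within $\omega$ of the corresponding $Z_k$. Hence $|\widehat E|=3+\#\{k:|Z_k|>t\}$, and $|\widehat E|/K\to\delta$ in probability. Moreover, the statistic

$$
W=\frac1{\sqrt{K(1-\psi(\delta))}}\sum_{a\in\widehat E\cap\mathcal A,\ |a|>t}a
$$

is a function of $\widehat E$ and satisfies

$$
W=\frac1{\sqrt{K(1-\psi(\delta))}}\sum_{k=1}^KZ_k1\{|Z_k|>t\}+o_p(1).
$$

The variable $G1\{|G|>t\}$ has mean zero. Its variance and its covariance with $G$ both equal $1-\psi(\delta)$. The central limit theorem gives condition (ii) of Lemma 8 with $r^2=(1-\rho_0)(1-\psi(\delta))$.

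Take $F=\{\widehat E\supseteq\{*,t,-t\}\}$. On $F$, Lemma 9 gives $c_{\widehat E}\to1$ and shows that the selected model contains the true support under every $\mathbb P_h$. Lemma 8 completes the proof. ∎

### B.4 Proof of Theorem 5

**Step 1: the design.** Let $D=\lceil\exp\{(\log K)^3\}\rceil$, $p=D+1$, and $c=\sqrt{\log(1+1/\delta)}$. For large $K$, define $b,\gamma,\tau$ by

$$
D\bar\Phi(b)=\delta\exp(-c^2/2),\qquad\gamma=c/b,\qquad\tau=\sqrt{1-2\gamma^2}.
$$

Then $b\sim\sqrt{2\log p}\sim\sqrt2(\log K)^{3/2}$. With $e_1,e_2,f_1,\dots,f_D$ orthonormal, put

$$
x_*=e_2,\qquad x_i=\gamma(e_1+e_2)+\tau f_i,\qquad\lambda=\frac{\tau b}{1-\gamma},\qquad\mu=(\lambda+K)e_2 .
$$

The pairwise correlations are $\gamma$ and $2\gamma^2$. Writing $\sigma=\gamma\sum_{i\in[D]}w_i$, we have

$$
\|\mathsf Xw\|^2=(w_*+\sigma)^2+\sigma^2+\tau^2\sum_{i\in[D]}w_i^2\ge\tfrac12\|w\|^2
$$

for large $K$. The design thus has the stated properties.

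**Step 2: the local solution.** Let $Z,\zeta,\xi_i$ be the noise coordinates of one machine along $e_1,e_2,f_i$. Define

$$
w_i(x)=\tau^{-2}\big(\gamma x+\tau(\xi_i-b)\big)_+ .
$$

The equation $x+\gamma\sum_iw_i(x)=Z$ has a unique root $x^\circ$, and $x^\circ\le Z$. Consider the coefficients $w_i=w_i(x^\circ)$ and $w_*=K+\zeta-(Z-x^\circ)$. Their residual has inner product $\lambda$ with $x_*$. Its inner product with $x_i$ is

$$
\gamma\lambda+\min(\gamma x^\circ+\tau\xi_i,\ \tau b). \tag{13}
$$

This is at most $\lambda$, with equality when $w_i>0$.

Consider the event

$$
\max_i|\xi_i|\le b+c/2,\qquad|Z|\le\tau b/2,\qquad|\zeta|\le b. \tag{14}
$$

Its complement has probability $o(1/K)$, by Gaussian tail bounds and $D\bar\Phi(b+c/2)\le\delta\exp(-cb/2)$.

On (14) we have $x^\circ\ge-\tau b/2$. Indeed, either all $w_i$ vanish and $x^\circ=Z$, or some $w_i$ is positive and $\gamma x^\circ>-\tau c/2$. It follows that (13) is at least $\gamma\lambda-\tau b(1+\gamma)>-\lambda$, and that $w_*\ge K-2b>0$. These coefficients are therefore the Lasso solution on (14).

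**Step 3: the number selected.** Put $\nu(x)=\#\{i:\xi_i>b-\gamma x/\tau\}$ and $\nu=\nu(x^\circ)\le\nu(Z)$. Given $Z$, the count $\nu(Z)$ is binomial with mean

$$
D\bar\Phi\big(b-cZ/(\tau b)\big)\longrightarrow\delta\exp(cZ-c^2/2).
$$

For large $K$, this mean is at most $\delta\exp(2c|Z|)$. This follows from concavity of $\log\bar\Phi$ and the bound $\varphi(b)/\bar\Phi(b)\le b+1/b$. Each moment of $\nu(Z)$, and hence of $\nu$, is therefore bounded in $K$.

On (14), each $w_i$ is at most $c/\tau$. Thus $0\le Z-x^\circ\le\gamma c\,\nu(Z)/\tau=o_p(1)$. For any $\eta>0$,

$$
\limsup_K\mathbb P\big(\nu\ne\nu(Z)\big)\le\lim_K\mathbb E[\nu(Z)-\nu(Z-\eta)]=\delta\{1-\exp(-c\eta)\}.
$$

Letting $\eta\downarrow0$, we see that $(\nu,Z)$ converges in law, with all moments, to a pair whose first coordinate is Poisson with mean $\delta\exp(cZ-c^2/2)$ given $Z$. Consequently,

$$
\mathbb E\nu\to\delta,\qquad\operatorname{Cov}(\nu,Z)\to\delta c,\qquad\operatorname{Var}(\nu)\to\delta+\delta^2\{\exp(c^2)-1\}=2\delta. \tag{15}
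$$

Also, $\nu$ is independent of $\zeta$.

By symmetry, $\mathbb P(w_i>0)=\mathbb E\nu/D$. The probability that two machines share such an index is at most $K^2(\mathbb E\nu)^2/D\to0$. With probability tending to one, $|\widehat E|=1+\sum_k\nu_k$, where the $\nu_k$ are the independent counts of the machines. In particular, $|\widehat E|/K\to\delta$ in probability.

**Step 4: the score.** The vector

$$
g=(D\gamma)^{-1}\sum_ix_i-x_*=e_1+\frac\tau{D\gamma}\sum_if_i
$$

lies in the column span, and $\|g-e_1\|\to0$. Put $u=(e_2-g)/\|e_2-g\|$. Then $\|u-(e_2-e_1)/\sqrt2\|\to0$.

Suppose $E$ contains $*$ and $d$ other predictors. By symmetry, the projection of $x_*$ on those predictors is a multiple of their average $\gamma(e_1+e_2)+\tau\bar f$, where $\|\bar f\|^2=1/d$. For $E=\widehat E$ we have $d\gamma^2\to\infty$ in probability. The normalized residual therefore approaches $(e_2-e_1)/\sqrt2$, and $c_{\widehat E}\to1$.

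Finally, let $W=(|\widehat E|-1-K\mathbb E\nu)/\sqrt{2\delta K}$. By (15) and Lyapunov's central limit theorem, condition (ii) of Lemma 8 holds with

$$
r^2=(1-\rho_0)\frac{(\delta c)^2}{2\cdot2\delta}=(1-\rho_0)\frac\delta4\log\Big(1+\frac1\delta\Big).
$$

Apply Lemma 8 with $F=\{*\in\widehat E\}$. ∎

### B.5 Proof of Theorem 6

Let $D=\min(p_K,K)$ and $\omega=D^{-1/2}$. For large $K$, apply Lemma 9 with marked points $0,\omega$ and

$$
\mathcal A=\{i\omega:i\in\mathbb Z,\ |i|\le D/2-1\}.
$$

Then $p\le D$. A given machine selects each marked point with probability of order $\omega\ge K^{-1/2}$. The event $F=\{\widehat E\supseteq\{*,0,\omega\}\}$ therefore has probability tending to one.

The grid is symmetric, its spacing tends to zero, and its range diverges. Hence $\mathbb E\pi(G)=0$ and $\mathbb E(\pi(G)-G)^2\to0$. The statistic

$$
W=\frac1{\sqrt K}\sum_{k=1}^K\ \sum_{a\in\widehat E^{(k)}\cap\mathcal A}a=\frac1{\sqrt K}\sum_{k=1}^KZ_k+o_p(1)
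$$

is a function of the local supports. Lemma 8 applies with $r^2=1-\rho_0$. ∎

## References

Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21.

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika*, 76.

Cummings, R., Ligett, K., Nissim, K., Roth, A., and Wu, Z. S. (2016). Adaptive learning with robust generalization guarantees. *Conference on Learning Theory*.

Fithian, W., Sun, D., and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Hanneke, S. and Kontorovich, A. (2021). Stable sample compression schemes: New applications and an optimal SVM margin bound. *Algorithmic Learning Theory*. arXiv:2011.04586.

He, J. and Liu, S. (2026). Pseudo-marginal sampling for selective inference. arXiv:2611.13492.

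Kivaranovic, D. and Leeb, H. (2020). A (tight) upper bound for the length of confidence intervals with conditional coverage. arXiv:2007.12448.

Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *Journal of the American Statistical Association*, 116.

Lee, J. D., Sun, D. L., Sun, Y., and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Annals of Statistics*, 44.

Liu, S., Markovic-Voronov, J., and Taylor, J. (2022). Black-box selective inference via bootstrapping. arXiv:2203.14504.

Liu, S. and Panigrahi, S. (2023). Selective inference with distributed data. arXiv:2301.06162.

Neal, R. M. (1994). An improved acceptance procedure for the hybrid Monte Carlo algorithm. *Journal of Computational Physics*, 111.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association*, 56.

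Rago, C., Willett, P., and Bar-Shalom, Y. (1996). Censoring sensors: A low-communication-rate scheme for distributed detection. *IEEE Transactions on Aerospace and Electronic Systems*, 32.

Rousseeuw, P. J. and Leroy, A. M. (1987). *Robust Regression and Outlier Detection*. Wiley.

Yuan, X., Teng, J., and Zhou, Y. (2026). Distributed selective inference for quantile regression. arXiv:2608.13311.
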